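# Learnability of $k$-Valued Categorial Grammars by Counting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Kanazawa's (1996) theorem that, for every $k$, the $k$-valued classical categorial grammars can be identified in the limit from positive string data. It rests on one observation: the number of times a parse tree uses a given rule is a linear function of the numbers of times it uses the lexical entries. The proof is self-contained, and assumes only that an $n$-dimensional vector space has no $n+1$ linearly independent vectors.

**Key words:** categorial grammar, characteristic sample, count invariant, finite elasticity, identification in the limit, learnability.

## 1. Introduction

A learner who sees only grammatical sentences is never told that a conjectured grammar generates too much. Gold (1967) made this difficulty precise, and showed that it prevents even the class of regular languages from being learned. Classical categorial grammars generate all context-free languages without the empty string, so they cannot all be learned either. Kanazawa (1996) showed that a bound on lexical ambiguity removes the obstacle: for each $k$, one algorithm learns all the grammars in which no symbol has more than $k$ types.

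Kanazawa gives two proofs. The first builds on the unification algorithm of Buszkowski and Penn (1990). It bounds the length of ascending chains of structure languages when $k=1$, and then passes to arbitrary $k$ and to strings by a transfer theorem proved with König's Lemma. The second, in his appendix, is the shortest earlier proof known to me. It compresses a categorial grammar into a context-free grammar with boundedly many rules, and leaves the rest to Shinohara's (1990) theorem on such grammars. Both proofs establish a property called *finite elasticity*, from which learnability follows by a theorem of Wright (1989). See Kanazawa 1998 for a fuller treatment, and Moreau 2005 for extensions to general combinatory grammars.

In this paper we argue directly from parse trees. If a grammar has $n$ lexical entries, then in any list of its parse trees at most $n$ can introduce a new rule, because those that do give linearly independent vectors in $\mathbb{Q}^n$ (Section 3). It follows that every language has a finite subset that no $k$-valued grammar can generate without generating the whole language (Section 4). This is all that a learner needs (Section 5).

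Several ideas are borrowed. The count in Section 3 is modeled on van Benthem's (1991) count invariant for primitive types. Section 4 shares with Shinohara's work the idea of enlarging a sample in stages, with finitely many grammars to consider at each stage. Section 5 is a standard argument about characteristic samples (Angluin 1982; see also Lange, Zeugmann, and Zilles 2007), included for completeness. What is new, as far as I know, is the use of counts of non-primitive types to turn the problem into one about dimension.

## 2. Preliminaries

### 2.1. Identification in the Limit

Fix a finite alphabet $\Sigma$. A *language* is a subset of $\Sigma^+$. We write $|s|$ for the length of a string $s$, and $\Sigma^{\leq i}$ for the set of strings of length at most $i$. The language generated by a grammar $G$ is written $\mathrm{L}(G)$.

**DEFINITION 1.** Let $\varphi$ map non-empty finite sequences of strings to grammars. We say that $\varphi$ *learns* a class $\mathcal{G}$ of grammars if, whenever $G\in\mathcal{G}$ and $\{s_i \mid i\in\mathbb{N}\}=\mathrm{L}(G)$, there is an $H\in\mathcal{G}$ such that $\mathrm{L}(H)=\mathrm{L}(G)$ and $\varphi(\langle s_0,\ldots,s_i\rangle)=H$ for all sufficiently large $i$. The class is *learnable* if some computable $\varphi$ learns it.

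### 2.2. Classical Categorial Grammars

*Types* are built from a countably infinite supply of *primitive types*, among them a distinguished type $t$, by forming $B/A$ and $A\backslash B$ from types $A$ and $B$. A *classical categorial grammar*, or simply a *grammar*, is a finite set $G$ of *entries* $\langle c,A\rangle$, where $c\in\Sigma$ and $A$ is a type. It is *$k$-valued* if it has at most $k$ entries for each $c$, in which case $|G|\leq k|\Sigma|$. The class of these grammars is denoted $\mathcal{G}_{k\text{-valued}}$.

We state the usual definition of $\mathrm{L}(G)$ in terms of context-free productions, with types as non-terminals. A *rule* is either a *lexical rule* $A\to c$, where $c\in\Sigma$, or an *application rule*

$$B\;\to\; B/A\;\;\;A \qquad\text{or}\qquad B\;\to\; A\;\;\;A\backslash B .$$

Here $A$ and $B$ are particular types, so different instances count as different rules. The longer type on the right-hand side, $B/A$ or $A\backslash B$, is the *functor* of the rule. Each non-primitive type is the functor of exactly one rule.

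Let $R$ be a set of rules. A *partial parse tree* over $R$ is a context-free derivation tree that uses only rules in $R$ and has all its leaves in $\Sigma$. It is a *parse tree* if its root is labeled $t$. Let $\mathrm{L}(R)$ be the set of yields of parse trees over $R$. The *rules of $G$* are all the application rules, together with $A\to c$ for each $\langle c,A\rangle\in G$. The (partial) parse trees of $G$ and the language $\mathrm{L}(G)$ are those of this set of rules.

Whether $s\in\mathrm{L}(G)$ is decidable from $s$ and $G$ by exhaustive search. There are finitely many ways to assign types to the symbols of $s$, and each application, read from right to left, replaces two adjacent types by a single type that they determine.

The theorem to be proved is Theorem 12 of Kanazawa 1996.

**THEOREM 2 (Main Theorem).** *The class $\mathcal{G}_{k\text{-valued}}$ is learnable for every $k\in\mathbb{N}$.*

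## 3. Counting Rules

**DEFINITION 3.** Let $X$ be a non-primitive type. Define an integer $\#_X(Y)$ for each type $Y$ by

$$\#_X(Y)=\begin{cases}0 & \text{if $Y$ is primitive,}\\ \#_X(B)-\#_X(A)+\delta_{X,Y} & \text{if $Y=B/A$ or $Y=A\backslash B$,}\end{cases}$$

where $\delta_{X,Y}$ is $1$ if $X=Y$ and $0$ otherwise.

**LEMMA 4.** *Let $\mathcal{P}$ be a partial parse tree with root label $B$, and let $A_1,\ldots,A_l$ be the types immediately above its leaves. The number of times $\mathcal{P}$ uses the rule with functor $X$ is*

$$\#_X(A_1)+\cdots+\#_X(A_l)-\#_X(B).$$

*Proof.* Reduce the sequence $A_1,\ldots,A_l$ to $B$ by carrying out the applications in $\mathcal{P}$ one at a time, from the bottom up. Each step replaces a functor $Y$, equal to $C/A$ or $A\backslash C$, and its neighbor $A$ by $C$. This lowers the sum of $\#_X$ over the sequence by

$$\#_X(Y)+\#_X(A)-\#_X(C)=\delta_{X,Y}.$$

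The total decrease is therefore the number of steps with functor $X$. ∎

**EXAMPLE 5.** Let $x$ be primitive, and consider the grammar

$$\mathbf{Ann}\mapsto x,\qquad \mathbf{sleeps}\mapsto x\backslash t,\qquad \mathbf{soundly}\mapsto (x\backslash t)\backslash(x\backslash t),\qquad \mathbf{everyone}\mapsto t/(x\backslash t).$$

For $X=x\backslash t$, the four types have counts $0$, $1$, $0$ and $-1$. So in any parse tree, the number of uses of $t\to x\;\;x\backslash t$ is the number of occurrences of **sleeps** minus the number of occurrences of **everyone**.

**LEMMA 6 (Key Lemma).** *Let $\mathcal{P}_1,\ldots,\mathcal{P}_m$ be parse trees of $G$, each of which uses a rule that none of its predecessors uses. Then $m\leq|G|$.*

*Proof.* For a parse tree $\mathcal{P}$ of $G$, let $v(\mathcal{P})\in\mathbb{Q}^{G}$ be the vector whose coordinate at $\langle c,A\rangle$ is the number of uses of $A\to c$ in $\mathcal{P}$.

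For each rule $\rho$ of $G$ there is a linear function $f_\rho\colon\mathbb{Q}^G\to\mathbb{Q}$ such that every parse tree $\mathcal{P}$ of $G$ uses $\rho$ exactly $f_\rho(v(\mathcal{P}))$ times. If $\rho$ is lexical, take the corresponding coordinate. If $\rho$ has functor $X$, then by Lemma 4 and $\#_X(t)=0$ we can take

$$f_\rho(v)=\sum_{\langle c,A\rangle\in G}\#_X(A)\,v_{\langle c,A\rangle}.$$

Now let $\rho$ be used by $\mathcal{P}_i$ and by none of its predecessors. Then $f_\rho$ vanishes on $v(\mathcal{P}_1),\ldots,v(\mathcal{P}_{i-1})$ but not on $v(\mathcal{P}_i)$, so $v(\mathcal{P}_i)$ lies outside the span of the earlier vectors. Hence the $m$ vectors are linearly independent, and $m\leq\dim\mathbb{Q}^G=|G|$. ∎

## 4. Characteristic Samples

For $r\in\mathbb{N}$, let

$$\mathcal{C}_r=\{\,\mathrm{L}(R)\mid R\text{ is a set of at most $r$ rules}\,\}.$$

This class of languages is finite. Indeed, such an $R$ is a context-free grammar in Chomsky normal form with at most $3r$ non-terminals besides the start symbol $t$. Renaming these injectively by numbers in $\{1,\ldots,3r\}$ preserves the language, and leaves only finitely many possible grammars over $\Sigma$.

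**PROPOSITION 7.** *For every language $L$ and every $n\in\mathbb{N}$, there is a finite set $D\subseteq L$ such that, for all grammars $G$ with $|G|\leq n$,*

$$D\subseteq\mathrm{L}(G)\quad\text{implies}\quad L\subseteq\mathrm{L}(G).$$

*Proof.* We define finite subsets $D_0\subseteq D_1\subseteq\cdots$ of $L$, starting from $D_0=\emptyset$. Given $D_i$, let $r_i=2\sum_{s\in D_i}|s|$. Form $D_{i+1}$ by adding to $D_i$ one string of $L-M$ for each $M\in\mathcal{C}_{r_i}$ with $L\not\subseteq M$. Then

$$\text{if } M\in\mathcal{C}_{r_i}\text{ and } D_{i+1}\subseteq M,\text{ then } L\subseteq M. \tag{1}$$

Put $D=D_{n+1}$.

Suppose that $|G|\leq n$ and $D\subseteq\mathrm{L}(G)$. Fix one parse tree of $G$ for each string in $D$, and let $R_i$ be the set of rules used in the trees for the strings in $D_i$. A parse tree for $s$ has $2|s|-1$ rule occurrences, so $|R_i|\leq r_i$. Moreover,

$$R_0\subseteq R_1\subseteq\cdots\subseteq R_{n+1}.$$

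If all these inclusions were proper, we could choose, for each $i=1,\ldots,n+1$, one of the trees for $D_i$ that uses a rule outside $R_{i-1}$. These $n+1$ trees would contradict Lemma 6. So $R_i=R_{i+1}$ for some $i\leq n$. Then $D_{i+1}\subseteq\mathrm{L}(R_i)$ and $\mathrm{L}(R_i)\in\mathcal{C}_{r_i}$, and (1) gives $L\subseteq\mathrm{L}(R_i)\subseteq\mathrm{L}(G)$. ∎

## 5. A Learning Algorithm for $k$-Valued Grammars

Let $H_0,H_1,\ldots$ be a computable enumeration of $\mathcal{G}_{k\text{-valued}}$, with repetitions allowed. The learner picks a grammar that fits the data and generates as few short strings as possible. It does not need to know the set $D$ of Proposition 7.

**DEFINITION 8.** On input $\langle s_0,\ldots,s_i\rangle$, call $j$ a *candidate* if $j\leq i$ and $\{s_0,\ldots,s_i\}\subseteq\mathrm{L}(H_j)$. Let $\varphi(\langle s_0,\ldots,s_i\rangle)=H_j$, where $j$ is the least of the candidates that minimize $|\mathrm{L}(H_j)\cap\Sigma^{\leq i}|$. If there is no candidate, let the value be $H_0$.

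*Proof of Theorem 2.* Since membership is decidable, $\varphi$ is computable. Let $s_0,s_1,\ldots$ enumerate the language $L$ of some $k$-valued grammar, and let $e$ be least with $\mathrm{L}(H_e)=L$. Take $D$ from Proposition 7 with $n=k|\Sigma|$. For all sufficiently large $i$:

(a) $e\leq i$;

(b) $D\subseteq\{s_0,\ldots,s_i\}$;

(c) for each $j<e$, the set $\mathrm{L}(H_j)-L$ is empty or contains a string of length at most $i$.

Consider such an $i$. By (a), $e$ is a candidate. By (b) and Proposition 7, $L\subseteq\mathrm{L}(H_j)$ for every candidate $j$, so $e$ attains the minimum. For a candidate $j<e$, this inclusion is proper by the choice of $e$, so by (c), $j$ does not attain the minimum. Hence $\varphi(\langle s_0,\ldots,s_i\rangle)=H_e$. ∎

## 6. Discussion: Relation to the Earlier Proofs

The proof made no use of finite elasticity, but that property (Lemma 13 of Kanazawa 1996) also follows at once.

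**COROLLARY 9.** *The class of languages of $k$-valued grammars has finite elasticity. That is, there are no strings $s_0,s_1,\ldots$ and $k$-valued grammars $G_0,G_1,\ldots$ such that $s_i\notin\mathrm{L}(G_i)$ and $\{s_0,\ldots,s_i\}\subseteq\mathrm{L}(G_{i+1})$ for all $i$.*

*Proof.* Given such sequences, apply Proposition 7 to $L=\{s_i\mid i\in\mathbb{N}\}$ and $n=k|\Sigma|$. For some $i$ we have $D\subseteq\{s_0,\ldots,s_i\}\subseteq\mathrm{L}(G_{i+1})$. Then $s_{i+1}\in L\subseteq\mathrm{L}(G_{i+1})$, a contradiction. ∎

The closest earlier counterpart of Lemma 6 is Kanazawa's Lemma 49, which shows that a numerical degree increases along proper chains of 1-valued grammars without useless types. That lemma compares different grammars, and so calls for substitutions, reduced forms, and an analysis of dependencies among types. Lemma 6 compares parse trees of one arbitrary grammar. For this reason no normal form is needed, and there is no passage from structures to strings or from $k=1$ to general $k$.

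The proof through Shinohara's theorem needs a bound on the number of rules, and $|G|$ does not directly supply one. For example, if $\mathtt{b}$ has type $x$ and $\mathtt{a}$ has type $(\cdots(t/x)/\cdots)/x$ with $m$ slashes, the parse tree of $\mathtt{a}\mathtt{b}^m$ uses $m+2$ distinct rules. That proof therefore removes useless types, eliminates the non-terminals that have a single rule, shows that the elimination terminates, and counts the remaining rules. Only then do the theorems of Shinohara and Wright apply, each with a proof of its own. Proposition 7 needs only a bound on how often the set of rules in use can grow, and Lemma 6 gives this for the grammar as it stands.

The learner of Section 5 is enumerative, and no claim is made about its efficiency. Kanazawa also describes learners based on unification. Their correctness proofs use finite elasticity only to obtain a set like $D$, by a lemma of Kapur (1991). Proposition 7 can be substituted at that point, so it shortens those proofs as well.

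## References

Angluin, D., 1982, "Inference of reversible languages", *Journal of the Association for Computing Machinery* **29**, 741–765.

van Benthem, J., 1991, *Language in Action: Categories, Lambdas and Dynamic Logic*, Amsterdam: North-Holland.

Buszkowski, W. and Penn, G., 1990, "Categorial grammars determined from linguistic data by unification", *Studia Logica* **49**, 431–454.

Gold, E. M., 1967, "Language identification in the limit", *Information and Control* **10**, 447–474.

Kanazawa, M., 1996, "Identification in the limit of categorial grammars", *Journal of Logic, Language, and Information* **5**, 115–155.

Kanazawa, M., 1998, *Learnable Classes of Categorial Grammars*, Stanford, CA: CSLI Publications.

Kapur, S., 1991, *Computational Learning of Languages*, Ph.D. dissertation, Cornell University.

Lange, S., Zeugmann, T., and Zilles, S., 2007, "Learning indexed families of recursive languages from positive data", Technical Report TCS-TR-A-07-31, Division of Computer Science, Hokkaido University.

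Moreau, E., 2005, "Learnable classes of general combinatory grammars", pp. 189–204 in *Logical Aspects of Computational Linguistics (LACL 2005)*, Berlin: Springer.

Shinohara, T., 1990, "Inductive inference from positive data is powerful", pp. 97–110 in *The 1990 Workshop on Computational Learning Theory*, San Mateo, CA: Morgan Kaufmann.

Wright, K., 1989, "Identification of unions of languages drawn from an identifiable class", pp. 328–333 in *The 1989 Workshop on Computational Learning Theory*, San Mateo, CA: Morgan Kaufmann.
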